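# Counting the Equilibria of Bearing-only Formation Control with Unrealizable Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract**—We count the equilibria of a follower that runs the projection-based bearing-only control law with $m\ge2$ stationary leaders, when its desired bearings need not be realizable. In the plane there are at most $4m-7$ isolated equilibria, and at most $2m-3$ are asymptotically stable. The first bound is attained for every $m$. The second is attained for every $m$ if edges may carry positive gains, and to within one with unit gains. In each fixed dimension $d\ge3$, the largest number of stable equilibria is instead of order $m^d$. For $n$ agents in the plane, with position and scale fixed, a leader-first follower (LFF) graph admits at most one exponentially stable equilibrium. An ordered LFF graph with out-degrees at most three can admit $3^{n-3}$, even under arbitrarily small bearing errors when the target is chosen to suit the error.

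## I. INTRODUCTION

Bearing-only formation control steers a team of agents into a desired shape using only the directions in which they see one another. A standard tool is the projection law of Zhao and Zelazo [1]. Trinh et al. [2] analyzed it on LFF graphs, where every agent after the first two senses exactly two earlier agents. Recent work on directed formations treats persistently exciting bearings [4] and generic local stability [5].

Shi and Zelazo [3] extended the analysis to *ordered* LFF graphs, where an agent may sense more than two earlier agents. Their building block is a single follower with many stationary leaders. Under a non-collinearity assumption, they show that its equilibrium is unique for two kinds of leader placement. It is stable if the leaders allow the desired bearings to be realized, and unstable if such a placement is reflected through a point.

With three or more leaders, both placements are exceptional. Each desired bearing confines the follower to a line, and three lines rarely meet. We therefore ask: *how many equilibria can the follower have when its leaders are placed arbitrarily?*

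For example, put leaders at $(1,0)$, $(-1,0)$ and $(-7,9)$, with desired bearings $(\frac35,\frac45)$, $(-\frac35,-\frac45)$ and $(0,1)$. The follower has five equilibria, and three of them are stable (Section IV). With only two of these leaders it would have one.

Inconsistent specifications are known to make distance-based formations drift [6], and small bearing errors have been studied for linear localization [7]. Under the gradient bearing law analyzed in [8], a follower with fixed leaders descends a convex function, so it cannot have two isolated equilibria. We know of no count for the projection law beyond the uniqueness results above. The question resembles Maxwell's problem on point charges [14].

Our first contribution is the sharp planar bound $4m-7$, together with the bound $2m-3$ for stable equilibria. We reduce the problem to the gravitational lens equation $z=\overline{r(z)}$, with $r$ rational of degree $q\le m$. Khavinson and Neumann [10], following [9], bounded its number of solutions by $5q-5$. This improves to $5q-6$ when $r(\infty)=\infty$ [11]. Our typical case is $|r(z)/z|\to1$, where the usual winding argument gives no result [12, Sec. 4], and there we prove the bound $5q-7$. The extremal examples use Rhie's idea [13] of breaking a circle of solutions into many points. The main difficulty is to do so with desired bearings of unit length.

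Our second contribution is that the linear growth is special to the plane: for $d\ge3$ the right order is $m^d$. The third is a count for planar ordered LFF graphs, which shows that the extra edges allowed in [3] can create multistability.

Section II states the problem, Section III contains the results and proofs, Section IV gives the details of the example, and Section V concludes.

*Notations:* For $x\neq0$ let $P_x=I-xx^T/\|x\|^2$. The standard basis vectors are $\mathbf e_l$, the imaginary unit is $\mathrm i$, and $DF$ is the real Jacobian matrix of $F$. The index of an isolated zero of a planar map is its winding number on a small circle around that zero.

## II. BEARING-ONLY FORMATION CONTROL

Agents at $p_1,\dots,p_n\in\mathbb R^d$ interact over a directed graph with edge set $\mathcal E$. Each edge has a desired unit bearing $\mathbf g_{ij}$, and the control law is
$$\dot p_i=-\sum_{ij\in\mathcal E}P_{p_j-p_i}\,\mathbf g_{ij}.\tag{1}$$
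The desired bearings are *realizable* if they are the actual bearings of some configuration.

**Definition 1** ([2], [3]). A graph is *ordered LFF* if agent 1 senses nobody, agent 2 senses only agent 1, and each agent $i\ge3$ senses $m_i\ge2$ agents, all of smaller index. It is *LFF* if every $m_i=2$.

A follower with $m\ge2$ leaders fixed at distinct points $a_j$ obeys the *1-to-many system*
$$\dot x=F(x):=-\sum_{j=1}^mP_{x-a_j}\,b_j .\tag{2}$$
We allow each $b_j$ to be any nonzero vector, that is, a desired bearing times a positive gain. The law (1) has *unit gains*, $\|b_j\|=1$.

An *equilibrium* is a zero of $F$ outside $\{a_1,\dots,a_m\}$. It is *nondegenerate* if $DF$ is invertible there, and a *sink* if $DF$ is Hurwitz.

**Problem 1.** Find the largest number of isolated equilibria, and of stable equilibria, of (2) over all choices of $a_j$ and $b_j$.

**Remark 1.** For a fixed non-collinear target, small enough errors preserve uniqueness. Suppose unit bearings $b_j^*$, not all parallel, are realized at $x^*$. Then
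$$(x-x^*)^TF(x)=-\sum_j\|a_j-x^*\|\,b_j^{*T}P_{x-a_j}b_j .$$
For $b=b^*$, and hence for $b$ near $b^*$, this is negative and bounded away from zero outside a given neighborhood of $x^*$. Inside a small neighborhood the implicit function theorem applies. Proposition 1 will show that no error tolerance works for all targets.

## III. COUNTING THE EQUILIBRIA

### A. An Upper Bound in the Plane

Identify $\mathbb R^2$ with $\mathbb C$. For $|g|=1$ we have $P_gb=(b-g^2\bar b)/2$. Therefore
$$H(z):=2\overline{F(z)}=\sum_j\Big(b_j\frac{\bar z-\bar a_j}{z-a_j}-\bar b_j\Big)=\bar z\,Q(z)-S(z),\tag{3}$$
where
$$Q=\sum_j\frac{b_j}{z-a_j},\qquad S=\overline{M_0}+\sum_j\frac{b_j\bar a_j}{z-a_j},\qquad M_l=\sum_jb_ja_j^l .$$
Since $\det DF=-\frac14\det DH$ and $\operatorname{tr}DF=\operatorname{Re}Q$, an equilibrium is a sink exactly when
$$\det DH<0\quad\text{and}\quad\operatorname{Re}Q<0.\tag{4}$$

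Equation (3) leads us to the fixed points of $\overline{S/Q}$. For $f=\bar r$ with $r$ rational, call a fixed point *repelling* if $|r'|>1$ there.

**Lemma 1.** *Let $r$ be rational of degree $q\ge2$. Let $f=\bar r$ have $n_1$ repelling and $n_0$ non-repelling fixed points in $\mathbb C$.*

*i) $n_0\le2q-2$ and $n_0+n_1\le5q-5$.*

*ii) If $|r(z)/z|\to1$ as $z\to\infty$, then $n_0\le2q-3$ and $n_0+n_1\le5q-7$.*

*Proof.* Part i) is [10, Proposition 1 and Theorem 1]. For ii), conjugate $f$ by a rotation and a translation so that
$$f(z)=\bar z+\gamma+\frac{\lambda}{\bar z}+O(|z|^{-2}),\qquad\gamma\in\mathbb R .$$
The rational map $f\circ f=z+2\gamma+2\operatorname{Re}\lambda/z+O(|z|^{-2})$ has a parabolic fixed point at $\infty$. Its multiplier at a finite fixed point of $f$ is $|r'|^2$.

By Fatou's theorem [16, §§8, 10], each attracting fixed point of $f\circ f$ attracts a critical orbit of $f\circ f$, and so does each attracting direction at a parabolic fixed point. If $z$ is critical for $f\circ f$, then $z$ or $f(z)$ is critical for $f$. So each non-repelling fixed point attracts one of the at most $2q-2$ critical points of $f$. If $\kappa$ of these tend to $\infty$ under iteration, then
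$$\kappa\ge1,\qquad n_0\le2q-2-\kappa .$$

Let $\Phi(z)=z-f(z)$, and let $\chi$ be its winding number on a large circle. Repelling fixed points have index $-1$. The others have index at most $1$, since $D\Phi\ne0$ gives $\Phi$ the local form $(x,y)\mapsto(x,\varphi(x,y))$. The finite poles contribute $q-1$ in total. Thus $\chi\le n_0-n_1+q-1$, and
$$n_0+n_1\le5q-5-2\kappa-\chi .$$
The function $\operatorname{Im}\Phi=2\operatorname{Im}z+O(1/|z|)$ vanishes exactly twice on a large circle, so $\chi\ge-1$. It remains to show that $\chi\ge0$ or $\kappa\ge2$.

- If $\gamma\neq0$, then $\operatorname{Re}\Phi=-\gamma+o(1)$, so $\chi=0$.
- If $\gamma=0$ and $\operatorname{Re}\lambda<0$, then $\operatorname{Re}(\bar z\Phi)=2(\operatorname{Im}z)^2-\operatorname{Re}\lambda+o(1)>0$, so $\chi=1$.
- If $\gamma=0$ and $\operatorname{Re}\lambda>0$, the attracting directions at $\infty$ are $\pm1$.
- If $\gamma=\operatorname{Re}\lambda=0$, there are at least three attracting directions at $\infty$.

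In the last two cases there are two distinct attracting directions that are not conjugates of each other. Since $f$ acts on directions at $\infty$ by conjugation, they account for different critical points of $f$. Hence $\kappa\ge2$. ∎

**Theorem 1.** *For $d=2$ and any gains, system (2) has at most $4m-7$ isolated equilibria and at most $2m-3$ asymptotically stable equilibria.*

*Proof.* Let $\Pi=\prod_j(z-a_j)$. Write the polynomials $\Pi Q$ and $\Pi S$ as $\Gamma Q_1$ and $\Gamma S_1$, with $Q_1,S_1$ coprime. Then
$$H=\frac{\Gamma}{\Pi}\,(\bar zQ_1-S_1).\tag{5}$$
Let $r=S_1/Q_1$ have degree $q$, and put $f=\bar r$. Comparing the residues of $Q$ and $S$ gives $f(a_j)=a_j$, so $q\ge1$. The equilibria are the zeros of $\Gamma$ together with the finite fixed points of $f$ other than the $m$ leaders.

An asymptotically stable equilibrium is isolated and has index $1$ for $F$ [17, §52]. By (5), a zero of $\Gamma$ and a repelling fixed point each contribute negatively to that index. So such an equilibrium is a non-repelling fixed point of $f$.

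Suppose $q\ge2$ and $M_0\ne0$. Then $\deg\Gamma=m-q$ and $r(z)/z\to\overline{M_0}/M_0$. Lemma 1 ii) gives at most
$$(5q-7-m)+(m-q)=4q-7\le4m-7$$
equilibria, of which at most $2q-3\le 2m-3$ are asymptotically stable.

Suppose $q\ge2$ and $M_0=0$. Then $\deg\Gamma\le m-1-q$. Lemma 1 i) gives the bounds $4q-6\le4m-10$ and $2q-2\le2m-4$.

Finally, suppose $q=1$. If $f\circ f$ is not the identity, then $f$ has at most two fixed points, and these are leaders. Otherwise $f$ is a reflection in a circle or line, and none of its fixed points is isolated. In both cases every isolated equilibrium is a zero of $\Gamma$ not fixed by $f$. There are at most $m-1\le4m-7$ of these, and none is asymptotically stable. ∎

### B. Attaining the Bound

Our examples consist of a group of $m-1$ leaders and one distant leader. Near the group, the distant leader adds a constant $c$ to $H$. We call a zero of $H+c$ a sink if it satisfies (4). We repeatedly use the fact that a nondegenerate zero, and the sign of its Jacobian determinant, persist under $C^1$-small perturbations.

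**Lemma 2.** *Let $0<\alpha\le\pi/6$, $A=e^{\mathrm i\alpha}$, $h=\sin\alpha$ and $s\ge1$. Let leaders $(a_j,b_j)$ depend on $\delta>0$ and converge, as $\delta\to0$, to a system with function $H$ and with $M_0=0$. Suppose the limits*
$$t_l=\lim_{\delta\to0}\delta^{l-s}\widetilde M_l,\qquad\widetilde M_l:=\sum_jb_j(h-\delta\operatorname{Im}a_j)\,a_j^l,$$
*exist for $0\le l\le s$, and put*
$$w(\xi)=\operatorname{Im}\sum_{l=0}^st_l(\xi+\mathrm ih)^{-l-1},\qquad \xi\in\mathbb R.\tag{6}$$
*For small $\delta$, one can add a leader of unit gain at $A/\delta$ so that:*

*i) each nondegenerate zero of $H+\bar A^2-1$ yields a nondegenerate equilibrium, and sinks yield sinks;*

*ii) each simple zero $\xi<\cos\alpha$ of $w$ yields a further nondegenerate equilibrium, which is a sink if $w'(\xi)<0$.*

*Proof.* Give the new leader the unit bearing $b_*$ near $1$ that makes $b_*+\sum b_j$ real. Its term in (3) tends to $\bar A^2-1$ in $C^1$ on compact sets. This proves i).

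Let $H_\delta,Q_\delta,F_\delta$ belong to the enlarged system. Its vectors $b$ have real sum, so
$$H_\delta=-2\mathrm i\sum b\,\frac{\operatorname{Im}(z-a)}{z-a},$$
summed over all leaders. Substitute $z=\zeta/\delta$ with $\zeta=\xi+\mathrm i(h+\delta^sY)$. Then
$$\frac{\mathrm i}{2\delta^{s}}H_\delta=Y\Big[\frac{b_*}{\zeta-A}+\sum_j\frac{b_j}{\zeta-\delta a_j}\Big]+\sum_{l\ge0}\delta^{l-s}\widetilde M_l\,\zeta^{-l-1}.$$
The bracket equals $Q_\delta/\delta$ and tends to $1/(\xi-\cos\alpha)<0$. Hence, in $C^1$ on compact subsets of $\{\xi<\cos\alpha\}$,
$$\delta^{-s}F_\delta\longrightarrow\Big(w(\xi),\ \frac{Y}{\xi-\cos\alpha}+\operatorname{Re}\sum_{l=0}^st_l(\xi+\mathrm ih)^{-l-1}\Big).$$
The limit has one zero above each zero of $w$, with determinant $w'(\xi)/(\xi-\cos\alpha)$. Now (4) proves ii). These equilibria tend to infinity as $\delta\to0$, so they differ from those in i). ∎

**Proposition 1.** *Let $0<\alpha\le\pi/6$ and $A=e^{\mathrm i\alpha}$. Place leaders at $A^2,-A^2,A/\delta$ with desired bearings $A^3,-A^3,1$. Each desired bearing differs by the angle $\alpha$ from the actual bearing at the origin. For small $\delta>0$ there are five nondegenerate equilibria, three of which are sinks.*

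*Proof.* Apply Lemma 2 to the first two leaders with $s=1$. Here $b_*=1$. With $z=A^2v$,
$$H+\bar A^2-1=\frac{-2\mathrm i\bar A}{v^2-1}\big[2\operatorname{Im}v+h(v^2-1)\big],\qquad Q=\frac{2A}{v^2-1}.$$
The bracket vanishes at $v=\mathrm iy$ for $y=\tan\frac\alpha2$ and $y=\cot\frac\alpha2$. Its Jacobian determinant there is $-4hy(1-hy)$, and $1-hy$ equals $\cos\alpha$ and $-\cos\alpha$ respectively. Both zeros are nondegenerate, and the first is a sink.

Next, $t_0=-2A^3\sin2\alpha$ and $t_1=2hA^5$. With $\phi=\arg(\xi+\mathrm ih)$,
$$w=\frac{2\sin(\phi-2\alpha)\sin(3\alpha-2\phi)}{|\xi+\mathrm ih|}.$$
The range $\xi<\cos\alpha$ is $\alpha<\phi<\pi$. It contains the three simple zeros $\phi=\frac{3\alpha}2,\ 2\alpha,\ \frac{3\alpha+\pi}2$. Since $w>0$ for very negative $\xi$, two of them have $w'<0$. ∎

For more leaders, we need a group whose far field can be tuned freely.

**Definition 2.** For $k\ge3$, a *$k$-cluster* is a system of $k$ leaders with
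$$M_0=\dots=M_{k-3}=0\ne M_{k-2},$$
together with a constant $c$ such that $0<|c|\le1$. Its *zeros* are those of $H+c$. It is a *unit* cluster if all $|b_j|=1$ and the $b_j$ span $\mathbb C$ over $\mathbb R$.

The map $(a,b)\mapsto(M_0,\dots,M_{k-3})$ is a submersion. Indeed, $M_0$ depends only on $b$, and the matrix $\partial M_l/\partial a_j=lb_ja_j^{l-1}$, $1\le l\le k-3$, has full rank by Vandermonde's formula. The map remains a submersion under the constraints $|b_j|=1$, provided the $b_j$ span $\mathbb C$ over $\mathbb R$.

**Lemma 3.** *Suppose a $k$-cluster has $2k$ nondegenerate zeros, $\ell$ of them sinks. Then some system with $k+1$ leaders has $4k-3$ nondegenerate equilibria, at least $\ell+k-1$ of them sinks. For a unit cluster, this system can be taken to have unit gains.*

*Proof.* Rotating all $a_j$ and $b_j$ together multiplies $H$ by a unit constant. So we may assume $c=\bar A^2-1$, where $A=e^{\mathrm i\alpha}$ and $h=\sin\alpha=|c|/2$. Put $s=k-2$. For $\mu>0$ and distinct $\xi_1,\dots,\xi_{2s+1}<\cos\alpha$, let
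$$w(\xi)=-\mu\,\frac{\prod_l(\xi-\xi_l)}{(\xi^2+h^2)^{s+1}}.$$
Partial fractions put $w$ in the form (6), with
$$t_s=2\mathrm i\mu\,(-2\mathrm ih)^{-s-1}\prod_l(\xi_l+\mathrm ih).$$
The argument of the product ranges over an interval of length $(2s+1)(\pi-\alpha)>2\pi$. We can therefore arrange $t_s=hM_s$.

At $\delta=0$, the equations $\widetilde M_l=\delta^{s-l}t_l$ for $0\le l<s$ read $hM_l=0$. By the submersion property they have solutions $(a,b)$ converging to the cluster as $\delta\to0$, with unit gains in the unit case. Lemma 2 now adds $2s+1=2k-3$ equilibria, and $w'<0$ at $s+1=k-1$ of them. ∎

**Lemma 4.** *For every $k\ge3$ there is a $k$-cluster with $2k$ nondegenerate zeros, $k$ of them sinks.*

*Proof.* Take distinct $\vartheta_1,\dots,\vartheta_{2k}\in(-\frac\pi2,\frac\pi2)$. Choose a polynomial $\Psi$ of degree $k$, with leading coefficient $\psi\ne0$, such that
$$\operatorname{Im}\Psi(e^{\mathrm i\theta})=\prod_l\sin\frac{\theta-\vartheta_l}2 .$$
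Let $E=|z|^2-1+\varepsilon\Psi(z)$, with $\varepsilon>0$ small.

In the coordinates $z=\sqrt{1+\varepsilon Y}\,e^{\mathrm i\theta}$ we have $E/\varepsilon\to Y+\Psi(e^{\mathrm i\theta})$. So $E$ has a nondegenerate zero near each $e^{\mathrm i\vartheta_l}$, and $k$ of these have negative determinant. With $z=L\zeta$ and $L=\varepsilon^{-1/(k-2)}$, we have $E/L^2\to|\zeta|^2+\psi\zeta^k$. So $E$ has $k$ more zeros $a_1,\dots,a_k$, of modulus comparable to $L$.

Use these as leaders. Put $\Pi=\prod(z-a_j)$, $\mu=-\tau\Pi(0)$ with $\tau>0$, and $b_j=\mu a_j/\Pi'(a_j)$. Then $Q=\mu z/\Pi$, which gives the moment conditions. Partial fractions in $z$, with $\bar z$ held fixed, and the equations $E(a_j)=0$ give
$$\mu E/\Pi=H+c,\qquad c=\mu\varepsilon\psi .$$
Choose $\tau$ so that $|c|\le1$. Near the unit circle $Q/\tau\to-z$, so $\operatorname{Re}Q<0$ at all $2k$ zeros there. Apply (4). ∎

**Lemma 5.** *For every $k\ge3$ there is a unit $k$-cluster with $2k$ nondegenerate zeros, at least $k-1$ of them sinks.*

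*Proof.* Let $\theta_j=2\pi j/k$ for $0\le j<k$, and let $\omega=e^{\mathrm i\theta_1}$. Start from $a_j=\omega^j$ and $b_j=\beta\omega^{2j}$, where $\beta=e^{-\mathrm i\gamma}$ is chosen below. Then
$$Q_0=\frac{\beta kz}{z^k-1},\qquad H_0=\frac{\beta k(|z|^2-1)}{z^k-1}.$$
The moment conditions hold, and $H_0$ vanishes on the unit circle away from the leaders. On that circle,
$$\operatorname{Re}Q_0(e^{\mathrm i\theta})=\frac k2\Big[\sin(\theta-\gamma)\cot\frac{k\theta}2-\cos(\theta-\gamma)\Big].\tag{7}$$

*Step 1: choosing the points that will survive.* Take $\gamma$ close to, but different from, $\pi/k$. Choose $\kappa\in\mathbb R$ so that
$$W_0(\theta)=\cot\frac\theta2+\cot\frac{\theta-\theta_1}2-\kappa$$
vanishes at $\gamma+\pi$, which is not one of the $\theta_j$. On $(\theta_1,2\pi)$, the decreasing function $W_0$ has the sign of $\sin(\theta-\gamma)$. Its other zero tends to $\pi/k$ as $\gamma\to\pi/k$, so (7) is negative there. Fix $\gamma$ and set
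$$W(\theta)=\sum_j\eta_j\cot\frac{\theta-\theta_j}2-\kappa,\qquad\eta_0=\eta_1=1,\quad\eta_2=\dots=\eta_{k-1}=\eta>0 .$$
This function has exactly one zero on each of the $k$ arcs between leaders, and $W'<0$.

As $\eta\to0$, two of these zeros tend to the zeros of $W_0$. For each $j\ge2$, another tends to $\theta_j$ from the side on which $(\theta-\theta_j)\sin(\theta_j-\gamma)<0$, and there (7) tends to $-\infty$. Fix $\eta<1$ so small that (7) is negative at $k-1$ zeros of $W$.

*Step 2: deforming the leaders.* Let $\sigma=\sum\eta_j$ and $\rho_j=\sigma/k-\eta_j$. Write $\hat\rho(\nu)=\sum_j\omega^{\nu j}\rho_j$, and likewise for other sequences. Then $\hat\rho(0)=0$, and $\hat\rho(k/2)=0$ if $k$ is even. Define sequences $u,\phi$ by
$$\hat u(\nu)=\frac{2(\nu+2-k)}{2\nu-k}\hat\rho(\nu),\qquad\hat\phi(\nu)=\mathrm i(\nu-2)\hat u(\nu)$$
for $0<\nu<k$ with $\nu\ne k/2$, the remaining coefficients being zero. Comparing $\nu$ with $k-\nu$ shows that $\phi$ is real and $\operatorname{Re}u=\rho$.

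The variation $\dot a_j=a_ju_j$, $\dot b_j=\mathrm ib_j\phi_j$ is thus tangent to $|b_j|=1$, and
$$\dot M_l=\beta\big(\mathrm i\hat\phi(l+2)+l\,\hat u(l+2)\big)=0,\qquad-1\le l\le k-3 .$$
If $k\ne4$, the $b_j$ span $\mathbb C$ over $\mathbb R$. The submersion property then gives a smooth curve $(a(\varepsilon),b(\varepsilon))$ with this tangent, with unit gains, and with $M_0=\dots=M_{k-3}=0$.

If $k=4$, the formulas give $\phi_j=\rho_{j+1}$, so $\phi_0=\phi_3\ne\phi_1=\phi_2$. The vectors $b_j(\varepsilon)=b_je^{\mathrm i\varepsilon\phi_j}$ then sum to zero, and they span $\mathbb C$ for small $\varepsilon>0$. Take $a_j(\varepsilon)=a_j(1+\varepsilon u_j)$ and correct one position by $O(\varepsilon^2)$ to make $M_1=0$.

In both cases take $c=\varepsilon c_0$ with $c_0=\beta(\sigma+\mathrm i\kappa)\neq0$. For small $\varepsilon>0$ this is a unit cluster.

*Step 3: zeros near the circle.* When $M_0=0$ and $|z|=1$, partial fractions give
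$$H=\sum_j\frac{b_j(1-|a_j|^2)}{a_j(z-a_j)}-\frac{M_{-1}}z .$$
Using $\sum\rho_j=0$ and $\sum_j\cot\frac{\theta-\theta_j}2=k\cot\frac{k\theta}2$, we obtain
$$\partial_\varepsilon H_\varepsilon(e^{\mathrm i\theta})\big|_{\varepsilon=0}=\mathrm i\beta\sum_j\rho_j\cot\frac{\theta-\theta_j}2=\mathrm i\beta\Big(\sigma\cot\frac{k\theta}2-W-\kappa\Big).$$
Put $z=\sqrt{1+\varepsilon Y}\,e^{\mathrm i\theta}$. Then, locally in $C^1$ away from the $\theta_j$,
$$\frac{H_\varepsilon+c}{\varepsilon}\longrightarrow\frac{\beta}{e^{\mathrm ik\theta}-1}\Big[kY-2\sigma-\mathrm i(e^{\mathrm ik\theta}-1)W(\theta)\Big].$$
The bracket has imaginary part $(1-\cos k\theta)W$. Each zero of $W$ therefore gives a zero of the bracket, with determinant $k(1-\cos k\theta)W'<0$ in the positively oriented coordinates $(Y,\theta)$. We obtain $k$ nondegenerate zeros. By Step 1 and (4), at least $k-1$ are sinks.

*Step 4: distant zeros.* For large $|z|$,
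$$Q_\varepsilon=(\beta k+O(\varepsilon))z^{1-k}+O(|z|^{-k}),\qquad S_\varepsilon=O(|z|^{-k}+\varepsilon|z|^{-1}).$$
With $z=\varepsilon^{-1/(k-2)}\zeta$, it follows that $(H_\varepsilon+c)/\varepsilon\to\beta k\bar\zeta\zeta^{1-k}+c_0$, locally in $C^1$ on $\zeta\ne0$. The limit has $k$ zeros. They are nondegenerate because its $\zeta$-derivative has $k-1\ge2$ times the modulus of its $\bar\zeta$-derivative. ∎

**Theorem 2.** *Let $d=2$ and $m\ge2$.*

*i) Some system (2) has $4m-7$ nondegenerate equilibria, of which $2m-3$ are sinks.*

*ii) Some system (2) with unit gains has $4m-7$ nondegenerate equilibria, of which at least $2m-4$ are sinks. For $m\le3$ one can have $2m-3$ sinks.*

*Proof.* For $m=2$, take a realizable non-collinear target. For $m=3$, use Proposition 1. For $m\ge4$, apply Lemma 3 with $k=m-1$ to the clusters of Lemmas 4 and 5. ∎

By nondegeneracy, these counts hold on open sets of leader positions and desired bearings.

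### C. Three and More Dimensions

For $d\ge3$, a bounded number of nearby leaders can act on one component of the follower's velocity alone. The factor $2-d$ below shows why this construction fails in the plane.

**Lemma 6.** *Let $d\ge3$. On any compact set avoiding $a$, the field $\mathbf e_l/\|x-a\|^2$ is a $C^1$ limit of fields (2) with at most $8d$ leaders and arbitrary gains.*

*Proof.* Let $K(x)=-P_x$. Direct differentiation gives
$$\Delta K=\frac{2I}{\|x\|^2}-\frac{2d\,xx^T}{\|x\|^4},\qquad\sum_\nu\partial_\nu K\,\mathbf e_\nu=\frac{(d-1)x}{\|x\|^2}.$$
Hence
$$\sum_{\nu=1}^d\Big(\partial_\nu^2K\,\mathbf e_l-\frac d{d-1}\,\partial_l\partial_\nu K\,\mathbf e_\nu\Big)=(2-d)\frac{\mathbf e_l}{\|x\|^2}.$$
Translate by $a$, and replace each of the $2d$ second derivatives by a four-point difference quotient. ∎

**Theorem 3.** *Let $d\ge3$. Every system (2) has at most $(4m)^d$ isolated equilibria. Some system with unit gains has at least $\lfloor m/(416d^2)\rfloor^d$ sinks.*

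*Proof.* The components of $F(x)\prod_j\|x-a_j\|^2$ are polynomials of degree at most $2m$. By Milnor's theorem [18], their common real zero set has at most $2m(4m-1)^{d-1}$ connected components. Each isolated equilibrium is such a component. (Zolotov [15] uses the same theorem for Maxwell's problem.)

For the lower bound, let $\ell=\lfloor m/(416d^2)\rfloor\ge1$ and $N=13\ell$. With coordinate indices taken modulo $d$, define a field $U$ on the cube $[-1,1]^d$ by
$$U_l(x)=\sum_{j=0}^{2N-1}\frac{(-1)^j}{\|x-a_{lj}\|^2},\qquad a_{lj}=\Big(\cos\frac{\pi j}N-3\Big)\mathbf e_{l+1}+\sin\frac{\pi j}N\,\mathbf e_l .$$
Write $3+x_{l+1}+\mathrm ix_l=\varrho e^{\mathrm i\phi_l}$ with $|\phi_l|<\pi/2$. Since $\varrho\ge2$, there is a $\tau>0$, independent of $j$, with
$$\|x-a_{lj}\|^2=2\varrho\big(\cosh\tau-\cos(\phi_l-\pi j/N)\big).$$
The Fourier series of the Poisson kernel gives
$$\sum_{j=0}^{N-1}\frac{\sinh\tau}{\cosh\tau-\cos(\phi-2\pi j/N)}=\frac{N\sinh N\tau}{\cosh N\tau-\cos N\phi}.$$
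Applying this to the even and odd terms separately shows that $U_l$ is a smooth positive multiple of $\cos N\phi_l$.

Since $2\arctan\frac14>2\pi/13$, at least $\ell$ angles $\phi$ satisfy $|\phi|<\arctan\frac14$ and $N\phi\equiv\pi/2\pmod{2\pi}$. Choose one such angle $\phi_l$ for each $l$. By contraction, the equations $x_l=(3+x_{l+1})\tan\phi_l$ have a unique solution, which lies inside the cube.

At that point $U=0$, and row $l$ of $DU$ is a negative multiple of $\mathbf e_l^T-\tan\phi_l\,\mathbf e_{l+1}^T$. Gershgorin's theorem shows that $DU$ is Hurwitz. Thus $U$ has at least $\ell^d$ sinks.

By Lemma 6, these sinks persist for a field (2) with at most $16d^2N$ leaders, all outside the cube. Multiply that field by a positive constant so that every $\|b_j\|\le2$. Write each $b_j$ as a sum of two unit vectors, and separate the two resulting leaders slightly. This uses at most $32d^2N\le m$ leaders of unit gain.

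Place any remaining leaders far out on the first axis, with desired bearing $\mathbf e_1$. Their contribution on the cube is arbitrarily small in $C^1$. ∎

### D. Ordered LFF Graphs

On an ordered LFF graph, (1) conserves $p_1$ and $\|p_2-p_1\|$. We fix both, so nondegeneracy and stability refer to the restricted system.

**Corollary 1.** *Let $d=2$ and $n\ge3$.*

*i) On an ordered LFF graph with arbitrary desired bearings, (1) has at most $2\prod_{i\ge3}(4m_i-7)$ nondegenerate equilibria and at most $\prod_{i\ge3}(2m_i-3)$ sinks. In particular, on an LFF graph it has at most one sink.*

*ii) Let every agent $i\ge4$ sense exactly agents 1, 2 and 3. For every $\varepsilon>0$, there are desired bearings within angle $\varepsilon$ of realizable ones for which (1) has $2\cdot5^{n-3}$ nondegenerate equilibria and $3^{n-3}$ sinks.*

*Proof.* Agent 2 moves on a circle and has two equilibria, one of them a sink. The Jacobian of (1) is block triangular. So an equilibrium is nondegenerate, or a sink, exactly when each agent has that property with its predecessors held fixed.

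If some neighbors of an agent coincide, merge them by adding their vectors $b_j$, and discard zero sums. For $i\ge3$, at least two leaders remain at a nondegenerate equilibrium, because a single leader gives a line of equilibria. Applying Theorem 1 to each agent in turn proves i).

For ii), take the three leaders of Proposition 1, with $\alpha<\varepsilon$, as the target positions of agents 1, 2 and 3. They are not collinear, and we prescribe their actual bearings. Give each later agent the desired bearings of that proposition. These are within $\varepsilon$ of the bearings of a configuration with agents $4,\dots,n$ at distinct points near the origin.

Each later agent independently has five equilibria, three of them sinks. Reflection through $p_1$ negates the Jacobian and gives $5^{n-3}$ more equilibria. ∎

In ii), agents that do not sense each other may share an equilibrium position. Rotating their third desired bearings by distinct small angles separates them without changing the counts.

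## IV. A NUMERICAL EXAMPLE

For the example of the introduction, (3) becomes
$$H=-2\mathrm i\Big[\frac{2(3+4\mathrm i)\,y}{5(z^2-1)}-\frac{x+7}{z+7-9\mathrm i}\Big],\qquad z=x+\mathrm iy .$$
Substitution gives the following exact values.

| Equilibrium | $\operatorname{tr}DF$ | $\det DF$ | Type |
|---|---|---|---|
| $(0,-1/3)$ | $-201/175$ | $10368/21875$ | sink |
| $(-4,-15)$ | $-41/975$ | $16/105625$ | sink |
| $(-32/5,\,9/5)$ | $-35/261$ | $128/37845$ | sink |
| $(-7,0)$ | $-31/360$ | $-1/360$ | saddle |
| $(-2/5,-21/5)$ | $-25/231$ | $-4/385$ | saddle |

By Theorem 1 there is no other isolated equilibrium.

## V. CONCLUSION

Without realizability, a planar follower with $m$ leaders can have $4m-7$ isolated equilibria and no more. In each dimension $d\ge3$ it can have on the order of $m^d$ stable ones. The forward edges introduced in [3] to speed up convergence can therefore make the final shape depend on the initial condition when the desired bearings are inconsistent.

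One gap remains in the plane: for unit gains and $m\ge4$, we have not decided whether the largest number of stable equilibria is $2m-4$ or $2m-3$. The constants for $d\ge3$ are also open. Our results concern equilibria only, and do not address periodic orbits or collisions.
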